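# Provable quantum speedups for computing persistence on random point clouds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known proofs of exponential quantum speedup in topological data analysis use simplicial complexes that are built from quantum circuits. We prove such a speedup on random data. Take $n$ independent uniform points on a torus of sufficiently large constant dimension. With probability $1-e^{-n^{\Omega(1)}}$, deciding whether a given hole persists between two fixed scales of their Vietoris–Rips filtration is $\mathsf{BQP}$-hard, under a promise that places the problem in $\mathsf{BQP}$. The point cloud is never modified or weighted, and the circuit is encoded in the hole alone. Without the promise, the problem is $\mathsf{PSPACE}$-hard on the same clouds. These clouds also have doubly exponentially small Laplacian eigenvalues and doubly exponentially deformed holes, contrary to a conjecture of Gyurik, Schmidhuber, King, Dunjko and Hayakawa. The proof finds a programmable machine inside the random complex, arranged so that the remaining sample points cannot affect its homology.

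---

A hardness theorem for a data-analysis task shows that some data sets are difficult. Those data sets may be so special that nobody will ever meet one. This matters for claims of quantum advantage, because the hard inputs are usually quantum circuits written in another notation.

Topological data analysis (TDA) is a prominent example. One joins the points of a data set that lie within distance $r$, fills in all cliques, and follows the holes of this *Vietoris–Rips complex* as $r$ grows. Quantum algorithms for TDA began with Lloyd, Garnerone and Zanardi [2], but detecting a hole turned out to be hard even for quantum computers [3–5].

Gyurik, Schmidhuber, King, Dunjko and Hayakawa [1] instead took the hole as part of the input and asked whether it persists. Their problem, Harmonic Persistence, lies in $\mathsf{BQP}$ and is hard for $\mathsf{BQP}_1$, its perfect-completeness variant. Hayakawa [6] has since removed their vertex weights, and Xin [7] has proved similar hardness for the fraction of surviving holes. Two limitations remain.

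1. In all these reductions, the complex is manufactured from the circuit. Going beyond the worst case, for example to random complexes, is a main open direction in [1].
2. Harmonic Persistence is a proxy for persistence. A surviving hole can be deformed until its harmonic overlap is undetectable. A dead hole can sit at an eigenvalue indistinguishable from zero. It is conjectured in [1] that neither happens in typical instances such as random Vietoris–Rips complexes.

***Contributions.*** We prove that almost every sample from a torus is a hard data set. One sample and one pair of scales serve for all circuits up to a polynomial size. The hardness is for all of $\mathsf{BQP}$, and the answer is topological: the hole survives if the circuit accepts and becomes an exact boundary if it rejects (Theorem 1). Unless $\mathsf{BQP}\subseteq\mathsf{P/poly}$, efficient classical methods fail on almost all samples, even after unlimited preprocessing (Corollary 1). We also show that both effects in item 2 occur with overwhelming probability (Theorem 2).

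The data in these results are random, but the hole is chosen after seeing them. The dimension of the torus is a large absolute constant, which we have not optimized.

| Task | Complex | Hardness | Reference |
|---|---|---|---|
| Harmonic Persistence | weighted, built from the circuit | $\mathsf{BQP}_1$ | [1] |
| Harmonic Persistence | unweighted, built from the circuit | $\mathsf{BQP}_1$ | [6] |
| Fraction of surviving holes | unweighted, built from the circuit | $\mathsf{BQP}_1$ | [7] |
| Persistence of a given hole | Vietoris–Rips complex of random points | $\mathsf{BQP}$ | This work |

***Organization.*** Section I sets up the tools. Section II states the main results and derives them from an embedding theorem, which is proved in Section III. Sections IV and V contain a discussion and a conclusion. The appendices construct the machine that is embedded.

## I. Preliminaries

### A. Random Vietoris–Rips complexes

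Let $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, write $|s|\in[0,\frac12]$ for distance on $\mathbb R/\mathbb Z$, and put
$$\operatorname{dist}(x,x')^2=\sum_{j=1}^d F(|x_j-x'_j|).$$
We treat two metrics at once. The choice $F(s)=s^2$ gives the flat torus. The choice $F(s)=\pi^{-2}\sin^2(\pi s)$ gives a product of $d$ circles in $\mathbb R^{2d}$ with the Euclidean distance. A *random cloud* $X$ consists of $n$ independent samples from a density with values in $[\frac12,2]$, such as the uniform density.

For scales $r_1<r_2$, let $K_j$ be the clique complex of the graph that joins points of $X$ at distance at most $r_j$. Algorithms compare distances exactly. For this, $n$ bits of precision suffice except with probability $2^{-\Omega(n)}$.

Chains have real coefficients, oriented simplices are orthonormal, and cochains are identified with chains. The Laplacian is $\Delta_p=\partial_{p+1}\partial_{p+1}^\dagger+\partial_p^\dagger\partial_p$, and $P_j$ projects onto its kernel in $K_j$. For a $p$-cycle $z$, the *harmonic representative* $P_jz$ is the shortest cycle homologous to $z$. The difference $z-P_jz$ is the projection of $z$ onto the boundaries. A cycle of $K_1$ is a *hole* if $P_1z\ne0$, and the hole *persists* if $P_2z\neq0$.

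A *product cycle* is a join of reduced cycles on disjoint vertex sets, each of dimension at most three and listed explicitly with rational coefficients. As a vector it is a tensor product. It can therefore be prepared in quantum polynomial time, and its coefficients can be evaluated and sampled classically.

### B. Linear systems and simulations

A *system* is a pair $(M,e)$, where $M$ is a real matrix and $e$ is a vector indexed by its columns. Columns are variables and rows are homogeneous equations. Either $Mf=0$ for some $f$ with $\langle f,e\rangle=1$, or $e=M^\dagger y$ for some $y$. A complex with a $p$-cycle $z$ is regarded as the system $(\partial_{p+1}^\dagger,z)$.

**Definition 1.** The system $(M',e')$ *simulates* $(M,e)$ with distortion $B$ if both conditions below hold.

* **(S1)** For every $f$ there is $f'$ with $\langle f',e'\rangle=\langle f,e\rangle$, $\|f'\|\le B\|f\|$ and $\|M'f'\|\le B\|Mf\|$.
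* **(S2)** For every $y$ there is $y'$ with $\|y'\|\le B\|y\|$ and $\|e'-M'^\dagger y'\|\le B\|e-M^\dagger y\|$.

Simulations compose, and their distortions multiply.

A *succinct system of size $\sigma$* has variables and equations named by strings of length $\sigma$, and $e$ is one of its variables. Each equation has at most three terms, with integer coefficients in $[-5,5]$. Each variable occurs in at most three equations. Boolean circuits of size at most $\sigma$ list the terms of an equation and the occurrences of a variable.

### C. Layered graphs and isolated copies

A *layered graph* $\Gamma$ has disjoint layers $A_0,\dots,A_{p-1}$, indexed modulo $p$, with edges only between consecutive layers. A *solution* picks one vertex from each layer so that consecutive picks are adjacent.

A *cell* picks nonempty sets $\sigma_i\subseteq A_i$ such that all pairs in $\sigma_i\times\sigma_{i+1}$ are edges. It is viewed as the product of the simplices $\sigma_i$. The cells form the *solution complex* $S(\Gamma)$, and we take them to be orthonormal.

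**Definition 2.** An *isolated copy* of $\Gamma$ in a graph $G$ consists of pairwise disjoint vertex sets $A_i$, identified with the layers, and $U_i$, with the following properties.

* **(I1)** Two vertices of $\bigcup_i A_i$ are non-adjacent in $G$ exactly when they lie in consecutive layers and are non-adjacent in $\Gamma$.
* **(I2)** A vertex of $G$ that is adjacent to all vertices of some solution lies in $\bigcup_i A_i$.
* **(I3)** For $j\ne i$, every vertex of $U_i$ is adjacent to every vertex of $A_j\cup U_j$.

By (I1), a $j$-dimensional cell can be identified with the $(j+p-1)$-simplex $\bigcup_i\sigma_i$ of the clique complex $K$ of $G$. Reorient each cell by the sign $(-1)^{\sum_i i\dim\sigma_i}$. The cellular boundary is then the simplicial boundary with the terms that empty a layer deleted.

**Lemma 1.** Take an isolated copy with $|A_i|\le W$ and $|U_i|\ge u$, and define $\vartheta\geq0$ by $1+\vartheta^2=(1+W/u)^p$. Every $1$-cycle $\zeta$ of $S(\Gamma)$ gives a $p$-cycle $\iota\zeta$ of $K$, which depends only on $\zeta$ and the sets $A_i,U_i$, such that:

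1. $\|\iota\zeta-\zeta\|\le\vartheta\|\zeta\|$;
2. $(K,\iota\zeta)$ simulates $(S(\Gamma),\zeta)$ with distortion $1+\vartheta$;
3. if $\zeta$ is harmonic, then $\iota\zeta$ is within $\vartheta\|\zeta\|$ of its harmonic representative.

*Proof.* By (I2), a simplex that contains a cell is itself a cell. Hence a cochain of $S(\Gamma)$, extended by zero, has the same coboundary in $K$ as in $S(\Gamma)$.

Let $\bar u_i$ be the average of the vertices in $U_i$. Put $\iota_i(x)=x-\bar u_i$ for $x\in A_i$, and $\iota_i(\sigma_i)=\sigma_i$ when $\dim\sigma_i>0$. This is a chain map from ordinary chains to augmented chains.

Let $\iota(\sigma)$ be the join of the chains $\iota_i(\sigma_i)$. All its terms are cliques by (I3), so $\iota$ is a chain map into $K$. Since $\|\iota_i\|^2\le1+W/u$ and joins are tensor products, $\|\iota\|^2\le1+\vartheta^2$. The part of $\iota\zeta$ supported on cells is exactly $\zeta$, which gives item 1.

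For item 2, take $f'=f$ and $y'=\iota y$. For item 3, a harmonic $\zeta$ is a cocycle of $K$ and is therefore orthogonal to all boundaries. So $\iota\zeta$ and $\iota\zeta-\zeta$ have the same projection onto the boundaries. ∎

## II. Quantum complexity of persistence on random data

### A. Problem definitions

**Hole Persistence**

**Input:**
1) A point cloud and scales $r_1<r_2$.
2) A product $p$-cycle $z$ that is a hole of $K_1$.
3) An integer $B$, in unary.

**Promise:** One of the following holds.
(a) $\|P_2z\|\ge\|z\|/B$.
(b) $z=\partial y$ for a chain $y$ of $K_2$ with $\|y\|\le B\|z\|$.

**Output:** $1$ if the hole persists, and $0$ otherwise.

*Remark.* If $\Delta_p$ has spectral gap $g$ on $K_2$, then every boundary $z$ has a filling of norm at most $g^{-1/2}\|z\|$. Thus (b) replaces the global gap promise of [1] by a condition on the queried hole. Theorem 2 shows that a replacement is needed on random data.

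In the next two theorems, $C$ and $d_0$ are absolute constants, $d\ge d_0$ is fixed, and $n$ is large. The degree $p=\Theta(n^{1/(10d+10)})$ and the scales $r_1<r_2$ are computable from $n$ alone.

**Theorem 1.** Hole Persistence is in $\mathsf{BQP}$. Moreover, there is a deterministic polynomial-time algorithm such that, with probability at least $1-e^{-p}$, a random cloud $X\subset\mathbb T^d$ has the following property.

For every quantum circuit of size at most $p^{1/C}$, the algorithm maps $X$ and the circuit to a product $p$-cycle $z\neq0$ of $K_1$ with $\|z-P_1z\|\le p^{-2C}\|z\|$. With $B=p^C$, this hole satisfies (a) if the acceptance probability is at least $7/8$, and (b) if it is at most $1/8$.

**Corollary 1.** Let $X$ be uniformly random.

1. Suppose a classical randomized polynomial-time algorithm solves all promised instances on $X$, for at least $3/4$ of the clouds. Then $\mathsf{BQP}=\mathsf{BPP}$.
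2. Suppose that for at least a fraction $2e^{-p}$ of the clouds, some Boolean circuit of size $\mathrm{poly}(n)$ solves all promised instances on $X$. The circuit may depend arbitrarily on $X$. Then $\mathsf{BQP}\subseteq\mathsf{P/poly}$.

*Proof.* Given a quantum circuit, take $n$ polynomially larger than its size. For item 1, sample $X$, apply Theorem 1, and take the majority of repeated runs of the classical algorithm. For item 2, some cloud has both a small circuit and the property in Theorem 1. Use that cloud and its circuit as advice. ∎

**Theorem 2.** Put $m=2^{\lfloor p^{1/C}\rfloor}$. With probability at least $1-e^{-p}$, all of the following hold for a random cloud. Each hole below is a product cycle, rescaled to unit norm, that lies within $p^{-2C}$ of its harmonic representative in $K_1$.

1. *False negative.* Some hole $z$ persists, although $\|P_2z\|\le p^C2^{-m}$.
2. *False positive.* Some hole dies, although its projection onto the eigenvalues of $\Delta_p^{K_2}$ in $(0,2^{-m}]$ has norm at least $p^{-C}$.
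3. *Hardness without the promise.* For every language in $\mathsf{PSPACE}$ there is $a>0$ such that inputs of length at most $p^a$ reduce, in deterministic polynomial time, to deciding whether a given hole persists from $K_1$ to $K_2$.

### B. Proof of Theorem 1

The following lemma turns linear systems into narrow layered graphs. It is proved in the appendices.

**Lemma 2.** There are constants $W,\ell,C_1$ with the following property. For every large $p\equiv3\pmod{6\ell}$, one can construct layered graphs $\Gamma_1\subseteq\Gamma_2$ on the same $p$ layers. The last three layers have at most $W$ vertices, and all others have four.

From any succinct system of size at most $p^{1/C_1}$, one can compute a harmonic $1$-cycle $\zeta$ of $S(\Gamma_1)$ such that $(S(\Gamma_2),\zeta)$ simulates the system with distortion $p^{C_1}$. The cycle $\zeta$ is a fixed nonzero rational chain on the last three layers, times one vertex in each other layer. Both computations take time $\mathrm{poly}(p)$.

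The graphs do not depend on the system, so they need to be found in $X$ only once.

**Proposition 1.** With probability at least $1-e^{-p}$, the following holds for all succinct systems of size at most $p^{1/C_1}$ simultaneously. One can compute in polynomial time a product $p$-cycle $z$ of $K_1$ such that
$$\|z\|=\Theta(1),\qquad \|z-P_1z\|=O(p^{1/2-d/8}),$$
and $(K_2,z)$ simulates the system with distortion $2p^{C_1}$.

*Proof.* Let $p=6\ell\lfloor n^{1/(10d+10)}\rfloor+3$. Theorem 3 in Section III finds isolated copies of $\Gamma_1$ at scale $r_1$ and of $\Gamma_2$ at scale $r_2$. They use the same vertex sets, and $|U_i|\ge p^{d/4}$. Put $z=\iota\zeta$ and apply Lemma 1 at both scales. The cycle $z$ is a join of $p-3$ zero-dimensional cycles and one three-dimensional cycle. ∎

Next we encode a bounded-error computation exactly. We use the gates of [1], CNOT and $\frac15\left(\begin{smallmatrix}3&4\\-4&3\end{smallmatrix}\right)$, which are universal for $\mathsf{BQP}$ [9].

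**Proposition 2.** Consider a circuit with $T$ gates, at most $2T$ qubits, and acceptance probability $\alpha$. One can compute a succinct system $(M,e)$ of size $\mathrm{poly}(T)$ such that:

* if $\alpha\ge7/8$, there is $f$ with $Mf=0$, $\langle f,e\rangle=1$ and $\|f\|^2=O(T)$;
* if $\alpha\le1/8$, there is $y$ with $M^\dagger y=e$ and $\|y\|^2=O(T)$.

*Proof.* Write $\alpha=\langle0|V_{2T+1}\cdots V_1|0\rangle$, where the $V_t$ are the gates, then the accepting projector, then the inverse gates. Each $V_t$ is a contraction with entries in $\frac15\mathbb Z$ and at most two nonzero entries per row and column. Also $\alpha\in5^{-2T}\mathbb Z$.

Let $j_{\max}=\lfloor5^{2T}/8\rfloor$. Take variables $x_0,\dots,x_{j_{\max}+1}$ and set $e=x_0$. For each $0\le j\le j_{\max}$, let $j_1,\dots,j_{2T}$ be its base-five digits, least significant first. Add a block of fresh vector variables $v_t$ and scalar variables $c_t,s_t$, with equations
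$$\begin{aligned}
v_0&=x_{j+1}|0\rangle, & 5v_t&=5V_tv_{t-1} &&(1\le t\le 2T+1),\\
c_0&=x_{j+1}, & c_t&=c_{t-1} &&(1\le t\le 2T),\\
s_0&=0, & 5s_t&=s_{t-1}+j_tc_t &&(1\le t\le 2T),
\end{aligned}$$
and $x_j=4\langle0|v_{2T+1}\rangle-4s_{2T}$. The result is a succinct system.

Eliminating the variables of block $j$ leaves
$$x_j=\mu_jx_{j+1},\qquad \mu_j=4(\alpha-j5^{-2T}).$$
Because the $V_t$ are contractions, the values of the block variables have squared norm $O(T)x_{j+1}^2$.

Back-substitution writes $x_j-\mu_jx_{j+1}$ as a combination of the equations of the block, with multipliers of squared norm $O(T)$. Indeed, the multipliers of the $v_t$-equations form a bounded multiple of $V_{t+1}^\dagger\cdots V_{2T+1}^\dagger|0\rangle$. The multipliers of the scalar equations are bounded by geometric series.

If $\alpha\ge7/8$, then every $\mu_j\ge3$. The assignment $x_j=\prod_{i<j}\mu_i^{-1}$ decays geometrically and gives $f$.

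If $\alpha\le1/8$, then every $|\mu_j|\le\frac12$, and $\mu_{j^*}=0$ for $j^*=5^{2T}\alpha$. The identity
$$x_0=\sum_{j\le j^*}\Big(\prod_{i<j}\mu_i\Big)(x_j-\mu_jx_{j+1})$$
has geometrically decaying coefficients and gives $y$. ∎

Apply Proposition 1 to this system. If the circuit accepts, (S1) gives a cocycle $f'$ of $K_2$ with polynomial norm and
$$1=\langle f',z\rangle=\langle f',P_2z\rangle.$$
Hence $\|P_2z\|\ge1/\|f'\|$. If the circuit rejects, (S2) gives a filling of $z$ with polynomial norm. The exponents do not depend on $d$. Choosing first $C$ and then $d_0$ large proves the hardness part of Theorem 1.

**Proposition 3.** Hole Persistence is in $\mathsf{BQP}$.

*Proof.* We use the algorithm of [1] with a different analysis. Normalize $z$, prepare it, and run phase estimation for the sparse matrix $\Delta_p^{K_2}$ to precision $\epsilon=1/(20B^4)$, with negligible failure probability. Record whether the estimate is at most $\epsilon$.

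In case (a), the weight of $z$ on the kernel is at least $B^{-2}$.

In case (b), let $\Pi$ project onto the Laplacian eigenvalues at most $2\epsilon$, in each degree. It commutes with $\partial$, so
$$\|\Pi z\|^2=\|\partial\Pi y\|^2\le2\epsilon\|y\|^2\le\tfrac1{10}B^{-2}.$$
Thus $O(B^2)$ repetitions separate the two cases. ∎

### C. Proof of Theorem 2

We apply Proposition 1 to three systems. Since $\|z\|=\Theta(1)$, normalization changes only constants.

*Item 1.* Take the equations $x_{j+1}=2x_j$ for $0\le j<m$, with $e=x_0$. The solution $x_j=2^j$ and (S1) give a cocycle that pairs nontrivially with $z$, so $z$ persists. Modulo the equations, $x_0$ equals $2^{-m}x_m$. By (S2), $z$ is homologous to a cycle of norm at most $2p^{C_1}2^{-m}$.

*Item 2.* Take $x_j=2x_{j+1}$ for $0\le j<m$, together with $x_m=0$, and let $e=x_0$. By (S2), $z$ is a boundary. The assignment $x_j=2^{-j}$ violates only the last equation. So (S1) gives $f'$ with
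$$\langle f',z\rangle=1,\qquad\|f'\|\le4p^{C_1},\qquad\|\partial^\dagger f'\|\le2p^{C_1}2^{-m}.$$
Let $\Pi$ project onto the eigenvalues in $(0,2^{-m}]$. Since $z$ is a boundary, $z-\Pi z=\partial y$ with $\|y\|\le2^{m/2}\|z\|$. Therefore
$$|\langle f',z-\Pi z\rangle|\le\|\partial^\dagger f'\|\,\|y\|\le\tfrac12,$$
and $\|\Pi z\|\ge1/(2\|f'\|)$.

*Item 3.* Every language in $\mathsf{PSPACE}$ is decided by a reversible machine in polynomial space [12]. Take one variable per configuration. Equate each configuration with its successor, and set the accepting halting configurations to zero. The initial variable lies in the span of the equations exactly when the machine accepts. By (S1) and (S2), this happens exactly when $z$ dies. ∎

## III. The underlying embedding theorem

**Theorem 3.** For every $W\ge4$ there is $d_0$ such that the following holds for each $d\ge d_0$. Let $p=\Theta(n^{1/(10d+10)})$ be odd. Let $\Gamma_1\subseteq\Gamma_2$ be layered graphs on the same $p$ layers, where the last three layers have at most $W$ vertices and all others have four.

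There are scales $r_1<r_2$, computable from $n$ and $p$, with the following property for large $n$. With probability at least $1-e^{-p}$, the graphs of $K_1$ and $K_2$ contain isolated copies of $\Gamma_1$ and $\Gamma_2$ with the same sets $A_i,U_i$, and $|U_i|\ge p^{d/4}$. These sets can be found in deterministic polynomial time.

We place the layers near the vertices of a regular $p$-gon on one circle of the torus. A common neighbour of a solution must then lie in a small lens around one of the layers. The difficulty is that the lenses must contain no stray sample points, while enough sample points remain to choose the next layer. In high dimension both requirements can be met with four points per layer.

Constants are chosen in the following order. First come $\gamma,J,\eta$ and $D_0$, which depend only on $W$. Then $k=d-5W-11$ is taken large. Finally $n\to\infty$.

### A. Geometry near an odd polygon

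Both choices of $F$ are increasing on $[0,\frac12]$. They satisfy $F'\le1$, $|F''|\le2$, $F(x)\ge x^2/3$ and $F(x)=x^2+O(x^4)$. On $[\frac14,\frac12]$ they also satisfy $F'(x)\ge\frac12-x$.

Put $s=\frac12-\frac1{2p}$ and $\theta_i=is\bmod1$. The $\theta_i$ run through all multiples of $1/p$. Their distance is $s$ for cyclically consecutive indices, and at most $s-1/p$ otherwise. Define $\nu$ and $\varepsilon$ by
$$\nu=\Big(\frac{k}{2\pi e\cdot1.02}\Big)^{k/2}=\frac{n\varepsilon^{d+1}}{F'(s)},$$
so that $\varepsilon=O(p^{-10})$.

Fix a base point $\omega\in\mathbb T^{d-1}$. The *window* $\Omega_i$ consists of the points
$$\big(\theta_i+\varepsilon^2t/F'(s),\ \omega+\varepsilon\xi\big),\qquad |t|\le p^3,\quad\|\xi\|\le p^3.$$
Its *core* is the part with $|t|\le p$ and $\|\xi\|\le p^2$. In the coordinates $(t,\xi)$, the expected number of sample points per unit volume is between $\nu/2$ and $2\nu$.

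For $x\in\Omega_i$ and $x'\in\Omega_{i+1}$, Taylor expansion gives
$$\operatorname{dist}(x,x')^2=F(s)+\varepsilon^2\big(E(x,x')+o(1)\big),\qquad E(x,x')=t'-t+\|\xi'-\xi\|^2. \tag{1}$$
The $o(1)$ term is uniformly $O(\varepsilon^2p^{12})$. With $D=p+D_0$, define the scales by
$$r_1^2=F(s)+\varepsilon^2(D-\gamma^2),\qquad r_2^2=F(s)+\varepsilon^2(D+\gamma^2).$$

Let $\Omega_i'$ be $\Omega_i$ translated by $\frac12$ in the first coordinate. Take two points in equal or non-consecutive windows, or one in $\Omega'_i$ and one in $\Omega_j$ with $j\ne i$. Their squared distance is at most
$$F\big(s-\tfrac1{3p}\big)+O(p^{-14})<F(s). \tag{2}$$
Such points are adjacent at both scales.

Let $U_i$ consist of the sample points in $\Omega'_i$ with $|t|\le p/8$ and $\|\xi\|^2\le p/8$. Between $U_i$ and $U_{i+1}$ we have $E\le3p/4$. Hence (I3) follows from (1) and (2) whenever $A_i\subset\Omega_i$ for all $i$. The expected size of $U_i$ is at least a constant times $p^{(d+1)/2}$.

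A *placement* assigns to the vertices $v$ of each layer $A_i$ distinct points $x_v$ in the core of $\Omega_i$. A placement in $X$ is *good* if it satisfies two conditions.

* **(G1)** For $v,v'$ in consecutive layers and $j=1,2$, we have $\operatorname{dist}(x_v,x_{v'})\le r_j$ exactly when $vv'\in\Gamma_j$.
* **(G2)** Let $v_-vv_+$ be a path of $\Gamma_2$ through layers $i-1,i,i+1$. Every point of $X\cap\Omega_i$ within distance $r_2$ of both $x_{v_-}$ and $x_{v_+}$ belongs to the placement.

**Lemma 3.** A good placement satisfies (I1) and (I2) at both scales. If one exists, it can be found in time $n^{O(W)}$.

*Proof.* Property (I1) follows from (G1) and (2).

For (I2), let $x$ be within distance $r_2$ of all points $x_0,\dots,x_{p-1}$ of a solution, and let $\theta$ be its first coordinate. The lower bound on $F'$ gives $|\theta-\theta_j|\le s+O(\varepsilon^2p^2)$ for every $j$. Thus $\theta+\frac12$ has distance at least $\frac1{2p}-O(\varepsilon^2p^2)$ from every multiple of $1/p$. Since $p$ is odd, $|\theta-\theta_i|=O(\varepsilon^2p^2)$ for some $i$.

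The first coordinate therefore contributes at least $F(s)-O(\varepsilon^2p^2)$ to $\operatorname{dist}(x,x_{i-1})^2$. The remaining coordinates of $x$ and $x_{i-1}$ differ by $O(\varepsilon p)$. Hence $x\in\Omega_i$, and (G2) applies.

Both (G1) and (G2) are conjunctions of conditions on at most three consecutive layers. To find a good placement, try every placement of the first two layers and use dynamic programming around the cycle. ∎

### B. A distribution on placements

We now define a random placement in the continuum, independent of the sample. Split $\xi$ into four parts:
$$\xi\in\underbrace{\mathbb R^2}_{\text{rotation}}\times\underbrace{\mathbb R^3}_{\text{anchor}}\times\underbrace{\mathbb R^{5W+5}}_{\text{pattern}}\times\underbrace{\mathbb R^k}_{\text{bulk}}.$$
The rotation uses up the slack that the sets $U_i$ need. The anchor keeps two independent placements apart. The pattern determines the edges. The bulk supplies many choices while keeping the lenses small.

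*Rotation.* Let $b_0,\dots,b_{p-1}$ be the consecutive vertices of a regular polygon in $\mathbb R^2$, centred at the origin, with side $\sqrt p$. Its radius is $O(p^{3/2})$, and its second differences have length $O(p^{-1/2})$.

*Anchor.* Let $a=(a_0,\dots,a_{p-1})$ be a simple random walk on $\mathbb Z^3$ started at $0$. Call it *closed* if $a_{p-1}=0$. This has probability $\Omega(p^{-3/2})$, and we use only closed walks.

*Pattern.* For $v,v'$ in consecutive layers, let $\lambda(v,v')$ be $-2$ on edges of $\Gamma_1$, $0$ on the other edges of $\Gamma_2$, and $2$ on non-edges.

Colour the layers with five colours so that layers at cyclic distance at most two have different colours. Give each colour its own copy of $\mathbb R^{W+1}$. In the copy used by layer $i$, choose distinct basis vectors $e_v$ for $v\in A_i$, and one more basis vector $e_i^*$. Put
$$y_v=e_v-\tfrac12\sum_{v''\in A_{i-1}}\lambda(v'',v)\,e_{v''}+n_ve_i^*,$$
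with $n_v$ chosen so that $\|y_v\|^2=W+1$. For consecutive layers,
$$\|y_v-y_{v'}\|^2=2W+2+\lambda(v,v').$$
Choose $\gamma>0$ with $(4W+9)\gamma^2\le0.003$.

*Bulk.* Let $h_j=(j+1)(1-j/J)^2$ for $0\le j<J$, and let $h_j=0$ otherwise. Then $h_0=1$. One second difference of $h$ equals $1$, and the other $O(J)$ nonzero ones are $O(1/J)$. Choose $J$ so that
$$\sum_j(h_{j+1}-2h_j+h_{j-1})^2\le1.01.$$
Let $s_1,\dots,s_4\in\mathbb R^3$ form a regular tetrahedron centred at $0$, with $\|s_l\|^2=\frac12$.

Each layer $i$ receives four vectors $g_{i,0},\dots,g_{i,3}\in\mathbb R^k$. The bulk coordinate of its $l$-th vertex is
$$\sum_jh_j\,g_{i-j,0}+\sum_{j=1}^3(s_l)_j\,g_{i,j}, \tag{3}$$
with layer indices taken modulo $p$.

Call the last $J+2$ layers *special* and the others *regular*. The vectors of all special layers together form a fixed orthonormal family. In a special layer, every vertex uses $s_1$ in (3) and adds an independent uniform vector of length at most $\eta$.

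The vectors of the regular layers are drawn in increasing order of $i$. They are independent $N(0,I/k)$ vectors, conditioned on being nearly orthonormal in the following sense. Their inner products with each other, with the vectors of the previous $J+1$ layers, and with the fixed vectors must be within $\eta$ of those of an orthonormal family. For large $k$, this condition has probability at least $\frac12$ given any past. As a result, the vectors of any $J+2$ cyclically consecutive layers are nearly orthonormal.

*Assembly.* For $v\in A_i$, the first three parts of $\xi_v$ are $(b_i,\eta a_i,\gamma y_v)+\delta_v$, where $\delta_v$ is uniform in the ball of radius $\eta$. Let $\delta'_v$ be the $\mathbb R^2$-part of $\delta_v$. Put
$$t_v=\tau_v-2\langle b_{i+1}-b_i,\delta'_v\rangle,$$
where $\tau_v$ is uniform in $[-\eta,\eta]$. All $\delta_v$ and $\tau_v$ are independent. Finally, set
$$D_0=1+\sum_j(h_{j+1}-h_j)^2+\gamma^2(2W+2).$$

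For a placement $x$ and a path $v_-vv_+$ as in (G2), define the *lens*
$$\{x'\in\Omega_i:\ E(x_{v_-},x')\le D+2\gamma^2,\ \ E(x',x_{v_+})\le D+2\gamma^2\}.$$
Let $L_i(x)$ be the union of the lenses in $\Omega_i$, and let $L(x)=\bigcup_iL_i(x)$. Let $\mu$ be $n$ times the sampling measure.

**Lemma 4.** For sufficiently small $\eta$, there is a number $\beta=\beta(k)$, tending to $0$ as $k\to\infty$, such that the following hold for large $n$ and every closed $a$.

1. Every placement produced above satisfies (G1).
2. We have $\mu(L_i(x))\le\beta$. The anchor coordinates of layer $i$ and of $L_i(x)$ lie within distance $2$ of $\eta a_i$.
3. Given $a$ and the earlier layers, every nonempty subfamily of a regular layer has joint density at most $\beta$ with respect to the corresponding power of $\mu$. In a special layer, these densities are bounded by a constant depending on $k$.

*Proof.* *Item 1.* Expand $E(x_v,x_{v'})$ for consecutive layers. The cross term $2\langle b_{i+1}-b_i,\delta'_{v'}-\delta'_v\rangle$ cancels against $t_{v'}-t_v$, up to $O(\eta)$. Near-orthonormality then gives
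$$E(x_v,x_{v'})=D+\gamma^2\lambda(v,v')+O(\eta).$$
The implied constant does not depend on $k$. Choose $\eta\le0.001$ so that the error is at most $\gamma^2/2$. Now (G1) follows from (1).

*Item 2.* Let $\bar\xi=(\xi_{v_-}+\xi_{v_+})/2$. Using (3) for the bulk part,
$$\|\xi_v-\bar\xi\|^2\le\tfrac{1.01}4+\tfrac12+\tfrac18+\tfrac18+4\gamma^2(W+1)+O(\eta)+o(1).$$
For any $x'=(t,\xi)$, we have the identity
$$E(x_{v_-},x')+E(x',x_{v_+})=t_{v_+}-t_{v_-}+\tfrac12\|\xi_{v_+}-\xi_{v_-}\|^2+2\|\xi-\bar\xi\|^2.$$
The left side is at least $2D-6\gamma^2$ at $x'=x_v$, and at most $2D+4\gamma^2$ on the lens. For small $\eta$, the lens therefore satisfies
$$\|\xi-\bar\xi\|^2\le\|\xi_v-\bar\xi\|^2+5\gamma^2\le1.01.$$
This gives the claim about anchor coordinates. The same identity shows that, for fixed $\xi$, the allowed values of $t$ form an interval of length at most $3$.

A ball of radius $R$ in $\mathbb R^k$ has volume at most $(2\pi eR^2/k)^{k/2}$. There are at most $W^2$ lenses per layer, and the number of non-bulk coordinates does not depend on $k$. Hence
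$$\mu(L_i(x))=O\big((1.01/1.02)^{k/2}\big).$$

*Item 3.* Let $T$ be the $4\times4$ matrix with rows $(1,s_l)$, and let $G$ be the matrix with rows $g_{i,0},\dots,g_{i,3}$. Given the past, the bulk coordinates of a regular layer are a fixed translate of $TG$. The matrix $T$ is invertible, so the earlier positions determine the earlier vectors $g$.

We have $\Sigma:=TT^\dagger=\frac23I+\frac56\mathbf 1\mathbf 1^\dagger$. Its principal minors of orders $1,2,3,4$ are
$$\tfrac32,\qquad\tfrac{14}9,\qquad\tfrac{38}{27},\qquad\tfrac{32}{27}.$$
Thus $\det\Sigma_I\ge1.04^{|I|}$ for every subfamily $I$. Before conditioning, the Lebesgue density of its bulk coordinates is
$$\Big(\frac k{2\pi}\Big)^{k|I|/2}(\det\Sigma_I)^{-k/2}\exp\Big(-\frac k2\operatorname{tr}(\Pi_IGG^\dagger)\Big),$$
where $\Pi_I=T_I^\dagger\Sigma_I^{-1}T_I$ is a projector of rank $|I|$.

Conditioning multiplies this density by at most $2$. It also restricts it to values that arise from some $G$ with $GG^\dagger\succeq(1-4\eta)I$. The other coordinates have densities bounded independently of $k$. Dividing by $(\nu/2)^{|I|}$ gives the bound
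$$O\Big(\big(1.02\,e^{4\eta}/1.04\big)^{k|I|/2}\Big),$$
which tends to $0$. In a special layer, the points are conditionally independent and uniform on sets of fixed positive volume. ∎

### C. Proof of Theorem 3

First replace $X$ by a Poisson process of intensity $\mu$. We use the multivariate Mecke formula [14]. It says that the expected sum of a nonnegative function over tuples of distinct process points equals the integral, against the power of $\mu$, of its expectation with the tuple added to the process.

For a closed anchor walk $a$, let $\phi_a$ be the density of the random placement with respect to the power of $\mu$. Define
$$Z=\mathbb E_a\Big[\mathbf 1_{a\text{ closed}}\sum_{x}\phi_a(x)\,e^{\mu(L(x))}\,\mathbf 1\{X\cap L(x)\subseteq x\}\Big],$$
where $x$ runs over placements in $X$. If $Z>0$, then a good placement exists, by Lemma 4 and (1). The Mecke formula gives
$$\mathbb EZ=\Pr[a\text{ closed}]=\Omega(p^{-3/2}).$$

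For the second moment, fix two closed walks $a,a'$. Call layer $i$ *near* if $\eta\|a_i-a'_i\|\le5$, and let $R$ be the number of near layers. By item 2 of Lemma 4, two corresponding placements $x,x'$ can share points, or have intersecting lenses, only in near layers.

Split the sum over $(x,x')$ according to which entries coincide, and apply the Mecke formula to each part. The probability that both emptiness conditions hold is at most $e^{-\mu(L(x)\cup L(x'))}$. Together with the two exponential weights, this leaves
$$e^{\mu(L(x)\cap L(x'))}\le e^{\beta R}.$$

Now fix $x$. Write $\phi_{a'}(x')$ as a product of conditional densities, and integrate from the last layer to the first. In each layer, sum over the possible coincidences with $x$. The term without coincidences contributes $1$. Each other term is a marginal density evaluated at points of $x$.

In a regular layer there are fewer than $5^4$ such terms. By item 3 of Lemma 4, a regular layer contributes at most $1+5^4\beta$ if it is near, and $1$ otherwise. The special layers together contribute a constant depending on $k$. Integrating over $x$ gives
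$$\mathbb EZ^2\le O_k(1)\cdot\mathbb E_{a,a'}\,e^{(5^4+1)\beta R}.$$
On the right, we have dropped the requirement that the walks are closed.

The difference $a-a'$ is a transient random walk on $\mathbb Z^3$, and $R$ counts its visits to a fixed finite set. So $R$ has an exponential tail, with constants independent of $k$ and $p$. For large $k$ it follows that $\mathbb EZ^2=O_k(1)$. By Cauchy–Schwarz,
$$\Pr[Z>0]\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}=\Omega_k(p^{-3}).$$

Choose $p^5$ base points $\omega$, equally spaced along one coordinate circle. Their windows are disjoint because $\varepsilon p^3=O(p^{-7})$. The trials are therefore independent, and they all fail with probability $e^{-\Omega(p^2)}$. By a Chernoff bound, all sets $U_i$ at all base points have at least $p^{d/4}$ points, except with probability $e^{-\Omega(p^2)}$.

Conditioning the Poisson process to have exactly $n$ points multiplies these failure probabilities by $O(\sqrt n)$. The total is below $e^{-p}$ for large $n$. Running the algorithm of Lemma 3 at each base point completes the proof. ∎

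## IV. Discussion

### A. On the meaning of random instances

Theorem 1 treats the cloud as a database and the holes as queries. Almost every database has hard queries. We do not claim that a typical hole is hard.

The hole is a product state that a classical computer can write down and sample. The hardness therefore does not come from state preparation. The computation is carried out by the Laplacian of the random complex, which is the same for every circuit.

The conjecture in [1] is informal. Theorem 2 refutes it when it is read as a statement about all holes of a random Vietoris–Rips filtration. Versions restricted to fixed degree, small scales or typical holes are not affected.

### B. Path to practical quantum advantage

Our result shows that quantum advantage in TDA does not require specially constructed data. It does not yet give a useful application. The dimension $d_0$ is large, the degree is a small power of $n$, and $r_2-r_1$ is inverse polynomial. The holes come from gaps in the sample and do not describe the topology of the torus.

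### C. Related works

The problem and the quantum algorithm come from [1]. The analysis in Proposition 3 is an instance of the effective spectral gap idea [10], which Black, Maxwell and Nayyeri applied to null-homology testing [11]. Worst-case $\mathsf{PSPACE}$-completeness of clique homology is due to Rudolph [5]. Strelchuk, Subramanian and Wesołowski [8] study average-case hardness of Betti number estimation, a task in which no hole is supplied.

Proposition 2 combines two ideas from work on perfect completeness: exactly representable acceptance probabilities [22] and a long counter carrying geometric amplitudes [23]. See also the proof of $\mathsf{QMA}=\mathsf{QMA}_1$ in [24].

Every fixed, suitably embeddable complex occurs up to homotopy in an infinite random geometric complex [19]. Here we need a prescribed structure on polynomially many points inside a finite sample. Odd polygons are central to the Vietoris–Rips complexes of the circle [16], and torus grids are studied in [17]. Lemma 1 extends the familiar detection of a cross-polytope by a maximal simplex, used for example in [18]. The second moment along transient walks follows Kesten's argument for oriented percolation, as presented in [15].

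Solution complexes are a variant of Hom complexes [25]. The appendices use Bennett's reversible simulation [12, 13] and Wrochna's description of reconfiguration by reduced walks [20]. Linear equations were encoded in two-dimensional complexes in [21].

### D. Future work

It would be interesting to prove Theorem 1 for round spheres, or for tori of small dimension. A harder question is whether the problem stays classically intractable when the hole is also drawn from a natural distribution.

## V. Conclusion

With overwhelming probability, the Vietoris–Rips complex of a random sample from a high-dimensional torus simulates every succinct linear system up to a polynomial size. Persistence of a given hole on such a sample is $\mathsf{BQP}$-complete when the hole is well conditioned, and $\mathsf{PSPACE}$-hard in general.

## Appendix A: A fixed queue machine

A *queue machine* has a finite state set $Q$, an alphabet $\{0,1\}^\ell$, and finitely many rules. For tape length $N$, it defines a matrix $M_N$ with one variable $[q,w]$ for each state $q$ and each word $w$ of $N$ letters. There are two kinds of rules.

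* A *shift rule* $(q,c,q',c')$ gives the equations $[q,cw]=[q',wc']$, for all words $w$ of $N-1$ letters.
* A *local rule* $\rho\in\mathbb Z^Q$ gives the equations $\sum_q\rho_q[q,w]=0$, for all words $w$ of $N$ letters.

**Lemma 5.** There are a fixed queue machine, a state $q_{\rm var}$ and a constant $C_2$ with the following property. Given a succinct system of size $\sigma\geq2$ and any $N\ge\sigma^{C_2}$, one can compute in polynomial time a word $w$ such that $(M_N,[q_{\rm var},w])$ simulates the system with distortion $\mathrm{poly}(N)$.

*Proof.* Consider strings made of a one-letter label, a name, and the description of a system. Suppose the $j$-th occurrence of a variable is the $i$-th term of an equation with coefficient vector $\rho\in\{-5,\dots,5\}^3$. Exchange the two strings
$$(j,\ \text{variable},\ \text{description})\longleftrightarrow((\rho,i),\ \text{equation},\ \text{description}).$$
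Fix all other strings, including those on which the two listing circuits disagree. This defines a length-preserving involution that is computable in polynomial time.

We use the synchronization theorem of [13]. If a length-preserving function and its inverse are computable in polynomial time, then a reversible one-tape machine computes the function in polynomial time. It leaves only the output and returns its head to the first cell.

In such a machine, each state is entered from only one direction, and the map from (state, letter) to (new state, written letter) is injective. We may assume that no transition enters its start state or leaves its halting state.

Run this machine on a cyclic tape, with $w$ beginning at the head. A rewrite $[q,cw]=[q',c'w]$ is implemented by two shift rules, $(q,c,\tilde q,c)$ and $(q',c',\tilde q,c)$, where $\tilde q$ is a fresh state. Each transition is a rewrite followed by a head move. A right move uses the rules $(q,c,q',c)$ for all $c$, and a left move uses such rules in reverse.

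Add a letter $\#$ and states $q_{\rm var}$ and $q_{\rho,i}$. Add the following rules:

* rewrites from $(q_{\rm var},\#)$ to $(\text{start},j)$, for $j=1,2,3$;
* rewrites from $(\text{halt},(\rho,i))$ to $(q_{\rho,i},\#)$;
* local rules $\sum_i\rho_i[q_{\rho,i},w]=0$, for every $\rho\neq0$.

View the shift equations as edges of a graph. For a variable $x$, let $w_x$ consist of $\#$, the name of $x$, the description, and blanks. For large $C_2$, the computation never wraps around the tape.

By reversibility, the component of $[q_{\rm var},w_x]$ consists of three paths of polynomial length that leave this vertex. The $j$-th path ends at the term of the local equation that represents the $j$-th occurrence of $x$. If there is no such occurrence, it ends at a halting configuration. Components of different variables are disjoint.

For (S1), assign the value $f(x)$ to the whole component of $x$, and assign zero elsewhere. All shift equations hold. The local equations that represent equations of the system take the values $Mf$, and all others vanish.

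For (S2), give each representing local equation its multiplier from $y$. Use the shift equations along each path to move each term to $[q_{\rm var},w_x]$. The residual is a copy of $e-M^\dagger y$.

Both maps have polynomial norm. Take $w=w_e$. ∎

## Appendix B: Proof of Lemma 2

We realize the machine of Lemma 5 as a layered graph. Its tape is stored as a walk in a graph with four vertices on each side. Its finite control is stored in the three large layers. Constants in this appendix depend only on the machine.

**The tape.** Let $H$ consist of three paths $u,a_j,b_j,u'$, for $j\in\{0,1,*\}$, which share only their ends. It is bipartite, with *even* class $\{u,b_0,b_1,b_*\}$ and *odd* class $\{u',a_0,a_1,a_*\}$. Two distinct vertices of the same class have exactly one common neighbour.

A walk is *reduced* if it never immediately retraces an edge. Cancelling retraced edges gives each walk a unique reduction.

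Encode a bit $j$ by the closed walk $u,a_*,b_*,u',b_j,a_j,u$. For a word $w$, let $\langle w\rangle$ be the concatenation of the walks of its bits, followed by the edge $ua_*$. This walk is reduced. For $N$ letters it has length $L=6\ell N+1$. Put $p=L+2$.

**The control.** Take disjoint oriented $3$-cycles $C_q$, for $q\in Q$, and connect them by a tree. For each local rule $\rho$, attach a disc along a closed edge path homologous to $\sum_q\rho_qC_q$. Triangulate the discs without subdividing their boundaries.

Call the resulting simplicial complex $Y_0$. The relations among the classes $[C_q]$ in $H_1(Y_0;\mathbb R)$ are exactly the linear combinations of the local rules.

For each shift rule $(q,c,q',c')$, attach a cylinder from $C_q$ to $C_{q'}$, preserving orientations. It is the product of a $3$-cycle with a path whose *levels* are $0,\dots,6\ell$, with each square cut by a diagonal. Call the whole complex $Y$.

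Each vertex of $Y$ receives a *head* label and a *tail* label in $H$. On $Y_0$ the labels are $(u,a_*)$. On the cylinder for $(q,c,q',c')$, write $\langle c\rangle=(\alpha_0,\alpha_1,\dots)$ and $\langle c'\rangle=(\alpha'_0,\alpha'_1,\dots)$. Level $2j$ has labels $(\alpha_{2j},\alpha'_{2j+1})$, and level $2j+1$ has labels $(\alpha_{2j+2},\alpha'_{2j+1})$.

Each simplex carries at most two label pairs, and these differ in only one entry.

**The layered graphs.** A solution of $\Gamma_2$ is a cyclic sequence $(x_1,\dots,x_{L-1},y',\tau,y)$, where:

* $x_i$ lies in the class of $H$ with the parity of $i$;
* $y$ and $y'$ are vertices of $Y$, and $\tau$ is a simplex of $Y$ that contains both;
* $(\mathrm{head}(y),x_1,\dots,x_{L-1},\mathrm{tail}(y'))$ is a walk in $H$.

All constraints involve consecutive entries, so they define a layered graph of the required shape. Obtain $\Gamma_1$ by deleting the edges at every $\tau$ that is not contained in some $C_q$.

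**The cycles.** For a subcomplex $Y'\subseteq Y$, let $\mathcal D(Y')$ be the complex of cells on the last three layers that use only simplices $\tau\in Y'$, ignoring the labels. If $Y'$ is a single closed simplex, then $\mathcal D(Y')$ is contractible. Indeed, moving the $\tau$-coordinate linearly to that simplex retracts $\mathcal D(Y')$ onto a product of two simplices.

The acyclic carrier theorem [26] therefore gives a rational chain map $\kappa$ from $Y$ to $\mathcal D(Y)$ that carries each simplex $\tau$ into $\mathcal D(\tau)$, with $\kappa(y)=(y,\{y\},y)$.

Let $\zeta_q$ be the harmonic representative of $\kappa(C_q)$ in $\mathcal D(C_q)$. Let $\zeta_{q,w}$ be its product with the interior vertices of $\langle w\rangle$.

No single interior vertex of a reduced walk can be changed, because its two neighbours are distinct and have only one common neighbour. Thus $\mathcal D(C_q)\times\{\langle w\rangle\}$ is a component of $S(\Gamma_1)$, and $\zeta_{q,w}$ is harmonic there.

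By Lemma 5, it remains to show that $(S(\Gamma_2),\zeta_{q,w})$ simulates $(M_N,[q,w])$ with polynomial distortion. Property (S1) will also imply that $\zeta_q\neq0$.

**Reduced configurations.** Form a covering space of $Y$ whose vertices are pairs $(y,g)$, where $g$ is a reduced walk from $\mathrm{head}(y)$ to $\mathrm{tail}(y)$. When a label changes along an edge, extend the corresponding end of $g$ by the unique two-step walk between the two labels, and then reduce. This rule is consistent on each simplex.

Let $\tilde Y$ be the subcomplex induced by the vertices with $|g|\le L$. For each word $w$, it contains a copy $Y_w$ of $Y_0$ on which $g=\langle w\rangle$.

Start in $Y_w$ and cross the cylinder of $(q,c,q',c')$. The resulting walk is the reduction of the reverse of the first $6\ell$ steps of $\langle c\rangle$, followed by $\langle wc'\rangle$. Its length is $L+12\ell-2j$, where $j\le6\ell$ is the number of cancelled pairs. This is at most $L$ only if $w=cw'$ for some $w'$, and the result is then $\langle w'c'\rangle$. In the same way, the cylinder can be crossed backwards only if $w$ ends with $c'$.

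Conversely, suppose $w=cw'$, and write $\langle cw'c'\rangle=(v_0,\dots,v_{L+6\ell})$. The reduced walks at levels $2j$ and $2j+1$ are
$$(v_{2j},\dots,v_{L+2j})\qquad\text{and}\qquad(v_{2j+2},\dots,v_{L+2j}). \tag{4}$$
So the whole lifted cylinder lies in $\tilde Y$.

Let $Y^*$ be the union of the components of $\tilde Y$ that meet the copies $Y_w$. We have shown that it consists of:

* the copies $Y_w$;
* one full cylinder for each shift equation;
* incomplete cylinders, each attached along a single circle.

It has bounded degree, and $|g|\ge L-12\ell$ throughout.

Define a map $\psi$ from solutions to vertices of $\tilde Y$. At least one of $y,y'$ has the label pair $(\mathrm{head}(y),\mathrm{tail}(y'))$. Take that vertex, preferring $y$, together with the reduction of the walk.

Changing one $x_i$ requires its two neighbours to be equal, so it does not change the reduction. Changing $y$ or $y'$ changes the reduction by the covering rule inside $\tau$. Hence $\psi$ maps the vertices of each cell into a single simplex of $\tilde Y$.

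A walk of length $L$ whose reduction has length at least $L-12\ell$ arises from that reduction by inserting at most $6\ell$ retraced edges. Thus each vertex of $Y^*$ has polynomially many preimages under $\psi$. Each solution also lies in polynomially many cells of dimension at most two.

**Proof of (S1).** Choose a linear map $\Phi$ from $\mathbb R^Q$ to the $1$-cochains of $Y_0$ with two properties. The cochain $\Phi(f)$ equals $f_q/3$ on each edge of $C_q$, and it is closed whenever $f$ satisfies the local rules. Such a map exists by the description of $H_1(Y_0;\mathbb R)$. By finite-dimensional linear algebra, the norm of its coboundary is at most a constant times the norm of the violations of the local rules.

Given an assignment $f$ for $M_N$, put $\Phi(f(\cdot,w))$ on $Y_w$. On the remaining edges of each full cylinder, use the pullback from its initial circle. On an incomplete cylinder, use the pullback from its attaching circle. Put zero outside $Y^*$.

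This cochain has norm $O(\|f\|)$. Its coboundary is supported on the copies $Y_w$ and at the final ends of the full cylinders, and has norm $O(\|M_Nf\|)$.

Let $f'$ be its pullback by $\psi$. A $2$-cell is a triangle or a square. The coboundary of $f'$ on it is therefore a signed sum of at most two values of the coboundary on $\tilde Y$. The preimage bounds give
$$\|f'\|\le\mathrm{poly}(L)\|f\|,\qquad\|\partial^\dagger f'\|\le\mathrm{poly}(L)\|M_Nf\|.$$
On $\mathcal D(C_q)\times\{\langle w\rangle\}$, the cochain $f'$ is closed, and $\psi$ sends $\kappa(C_q)$ to $C_q$. Hence $\langle f',\zeta_{q,w}\rangle=f(q,w)$.

**Proof of (S2).** For each equation $\sum R_{q,w}[q,w]=0$ of $M_N$, we construct a $2$-chain with boundary $\sum R_{q,w}\zeta_{q,w}$. The cycles $\zeta_q$ and $\kappa(C_q)$ differ by a fixed boundary, so it suffices to work with the latter.

For a local equation, apply $\kappa$ to a fixed filling in $Y_0$, and keep the tape equal to $\langle w\rangle$.

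For a shift equation, use the notation of (4). At level $2j$ the tape is $x_i=v_{2j+i}$. Advance by two levels in three steps.

1. The tape is compatible with the labels of both levels $2j$ and $2j+1$. Use $\kappa$ of the annulus between them.
2. For $i=1,\dots,L-1$ in turn, replace $x_i$ by $v_{2j+i+2}$. At that moment, both neighbours of position $i$ equal $v_{2j+i+1}$, so the replacement is allowed. Use the product of this path with $\kappa$ of the circle at level $2j+1$.
3. The new tape is compatible with both levels $2j+1$ and $2j+2$. Use $\kappa$ of the annulus between them.

With suitable signs, the boundaries telescope to the required difference.

Each of these $2$-chains has norm $O(L)$. The map $\psi$ sends its cells into the copies $Y_w$ and the cylinder that belong to its equation. Each cell is therefore used by only $O(1)$ equations.

Given multipliers $y$, let $y'$ be the corresponding combination of these $2$-chains. Then $\|y'\|=O(L)\|y\|$. For $e=[q,w]$, we have
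$$\zeta_{q,w}-\partial y'=\sum_{q',w'}(e-M_N^\dagger y)_{q',w'}\,\zeta_{q',w'}.$$
The cycles on the right have disjoint supports and bounded norms. This proves (S2) and completes the proof of Lemma 2. ∎
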